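# Agnostic Learnability of Multiclass Linear Classifiers via Logistic Loss: One Square Root per Class

Claude

*Autonomous unpublished manuscript*

## Abstract

For two classes, Ji et al. (2022) determined how well logistic regression competes with the best linear classifier, whose zero-one risk is $\mathrm{OPT}$. Its worst-case risk is $\widetilde\Theta(\sqrt{\mathrm{OPT}})$ on well-behaved distributions, and $\widetilde O(\mathrm{OPT})$ if the density is also radially Lipschitz. We show that neither guarantee survives a third class, and we find the exact exponents for every number of classes $k\ge3$. The worst-case risk of logistic regression is $\widetilde\Theta(\mathrm{OPT}^{1/2^{k-2}})$ on isotropic log-concave distributions, and $\widetilde\Theta(\mathrm{OPT}^{1/2^{k-1}})$ on well-behaved distributions.

The first lower bound uses only three standard Gaussian features and uniformly random label noise, and its constant does not depend on $k$. A noise rate that is doubly exponentially small in $k$ therefore causes constant error. An exponent of order $2^{-k}$ persists under ridge regularization and for a broad family of margin losses.

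## 1 Introduction

We study agnostic learning of homogeneous linear classifiers with $k$ classes. Examples $(x,y)$ come from an unknown distribution $P$, a classifier predicts $\arg\max_i\langle w_i,x\rangle$, and $\mathrm{OPT}$ is the infimum of the zero-one risk over these classifiers. The usual way to fit the weights is to minimize the multiclass logistic loss, also called softmax cross-entropy.

For $k=2$, the cost of using this loss is understood. Frei et al. (2021) proved an $\widetilde O(\sqrt{\mathrm{OPT}})$ bound for well-behaved distributions. Ji et al. (2022) matched it using a discontinuous density, and showed that radial Lipschitzness of the density restores an $\widetilde O(\mathrm{OPT})$ bound. This suggests that logistic regression is nearly optimal whenever the features are regular enough. We ask how far that conclusion extends in the number of classes, and obtain the following results.

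**An $\Omega(\mathrm{OPT}^{1/2^{k-2}})$ lower bound with Gaussian features.** The distribution in Section 2 has standard Gaussian features, whose radial Lipschitz constant is zero. On it, the global minimizer of the logistic risk has error $\Omega(\sqrt{\mathrm{OPT}})$ with three classes, $\Omega(\mathrm{OPT}^{1/4})$ with four, and so on. At $\mathrm{OPT}=2^{-2^{k-1}}$ its error is at least an absolute constant. We also treat ridge penalties, norm constraints and other losses.

**An $\Omega(\mathrm{OPT}^{1/2^{k-1}})$ lower bound for well-behaved distributions.** In Section 3, we show that a jump in the density costs one more square root.

**Matching upper bounds.** In Section 4, we prove that both exponents are exact, for arbitrary labels and in any dimension. Every approximate stationary point of the logistic risk has error $\widetilde O(\mathrm{OPT}^{1/2^{k-1}})$ on well-behaved distributions, and $\widetilde O(\mathrm{OPT}^{1/2^{k-2}})$ on isotropic log-concave ones. Substituting $k=2$ in these exponents gives the two rates of Ji et al.

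### 1.1 Related work

Without distributional assumptions, convex surrogates can fail completely, even for two classes (Long and Servedio, 2010; Ben-David et al., 2012). For Gaussian features and two classes, Diakonikolas et al. (2020) proved an $\Omega(\mathrm{OPT}\sqrt{\ln(1/\mathrm{OPT})})$ lower bound for monotone convex surrogates. We know of no earlier polynomial gap for logistic regression with Gaussian features, and no earlier tight exponent for $k\ge3$.

For multiclass linear classifiers with Gaussian features, Diakonikolas et al. (2025) achieve error $O(\mathrm{OPT})+\epsilon$ at a cost exponential in $\mathrm{poly}(k/\epsilon)$. Diakonikolas, Iakovidis and Ma (2026) give polynomial-time improper learners with error $\widetilde O(k^{3/2}\sqrt{\mathrm{OPT}})+\epsilon$ in general and $O(\mathrm{OPT})+\epsilon$ for $k=3$. Our lower bound thus separates logistic regression polynomially from efficient learning for every $k\ge3$.

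The latter paper also contains the closest construction. It shows that the multiclass perceptron needs $\epsilon^{-\Omega(k)}$ updates to reach error $\epsilon=2^{-\Theta(k)}$ on a noiseless decision list, because accurate weights must grow geometrically along the list. We also use a decision list, and Lemma 2.6(b) is a version of their observation. The additional fact we need is that a small *loss* forces the weights to be squared at each step.

From Ji et al. (2022) we borrow the idea of putting a density jump on the decision boundary, and the quadratic growth of the loss in the angle (Lemma B.1). Lemma 4.3 follows their separation of a disagreement term from a smoothing term, with log-concavity in place of radial Lipschitzness. Lemma 4.2 iterates the argument of Chow (1961), in the quantitative form familiar from Diakonikolas et al. (2018). Similar repeated square roots occur in error bounds for linear matrix inequalities (Sturm, 2000).

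### 1.2 Notation

Let $n:=k-1\ge2$, and let the labels be $0,\dots,n$. Weights $W=(w_0,\dots,w_n)$ have Frobenius norm $\|W\|$, scores $s_i=\langle w_i,x\rangle$, and probabilities $p_i=e^{s_i}/\sum_je^{s_j}$. With $m:=\max_{i\ne y}(s_i-s_y)$, the logistic loss and the hinge loss of Crammer and Singer (2001) are
$$\ell_{\log}(s,y):=-\ln p_y,\qquad \ell_h(s,y):=(1+m)_+ .$$
Let $\psi(z):=\ln(1+e^z)$ and $\sigma:=\psi'$. Then $\ell_{\log}\ge\psi(m)\ge\ell_h/2$.

Population risks are written $\mathcal R_{\log}$, $\mathcal R_h$ and $\mathcal R_\ell$. Let $\mathcal R_{0-1}(W):=\Pr(m\ge0)$ and $\mathrm{OPT}:=\inf_W\mathcal R_{0-1}(W)$. Ties count as mistakes, but our lower bounds use only strict mistakes.

We call the marginal $P_x$ *well-behaved* if it satisfies the following conditions of Ji et al. (2022) for some constants $\alpha_1,\alpha_2,U,R$.

- For all unit vectors $v$ and all $t>0$, $\Pr(|\langle v,x\rangle|\ge t)\le\alpha_1e^{-t/\alpha_2}$.
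- Every two-dimensional projection has density at least $1/U$ within radius $R$, and at most $\bar p(r)$ at radius $r$, where $\int_0^\infty\bar p(r)\,dr\le U$ and $\int_0^\infty r\bar p(r)\,dr\le U$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. In Section 4 they may depend on $\alpha_1,\alpha_2,U$. Tildes hide factors polynomial in $k$ and $\ln(1/\mathrm{OPT})$. For a probability measure $\nu$, let $\|f\|_\nu:=(\mathbb E_\nu f^2)^{1/2}$.

## 2 An $\Omega(\mathrm{OPT}^{1/2^{k-2}})$ lower bound with Gaussian features

For $\eta\in(0,1/2]$, define a distribution $Q$ as follows.

1. The feature vector $x\in\mathbb R^3$ has the standard Gaussian density $\gamma$.
2. For $1\le j\le n$, let $f_j(x):=x_1-jx_3$ if $j$ is odd, and $f_j(x):=x_2-jx_3$ if $j$ is even. The clean label $y^*(x)$ is the largest $j$ with $f_j(x)>0$, or $0$ if there is none.
3. With probability $1-\eta$, $y=y^*(x)$. Otherwise $y$ is uniform over the other $n$ labels.

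```
             4
   --------------+-------   x2 = 4
          2      |
   ------+-------+    3     x2 = 2
      0  |   1   |
      x1 = 1   x1 = 3
```
*Figure 1: The clean labels on the plane $x_3=1$, for $k=5$.*

As $M\to\infty$, the classifier with scores $s_0=0$ and $s_j=M^jf_j$ converges almost everywhere to the Bayes classifier $y^*$. Hence $\mathrm{OPT}=\eta$. In Sections 2 and 3 we write
$$L:=\eta^{1/2^n}=\mathrm{OPT}^{1/2^{k-1}}.$$

**Theorem 2.1.** *Suppose $k\ge3$ and $\mathrm{OPT}\le2^{-2^{k-1}}$. On $Q$, the risk $\mathcal R_{\log}$ has a global minimizer, and every global minimizer $W^*$ satisfies*
$$\mathcal R_{0-1}(W^*)\ge c\cdot\mathrm{OPT}^{1/2^{k-2}}.$$

The proof bounds the disagreement with $y^*$. The theorem therefore also describes training on clean labels with label smoothing $\eta$. The next result covers regularization and other losses.

**Theorem 2.2.** *The following hold on $Q$.*

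1. *For every $\lambda\ge0$, every minimizer of $\mathcal R_{\log}(W)+\frac\lambda2\|W\|^2$ has zero-one risk at least $c\min\{L^2,1/\ln k\}$. So does every minimizer of $\mathcal R_{\log}$ over a ball of positive radius centered at $0$.*
2. *If $A\ge2$ and $L\le c/A$, then every $W$ with $\mathcal R_h(W)\le A\inf\mathcal R_{\log}$ has zero-one risk at least $cL^2/A^2$.*
3. *Fix $k$ and a loss with $\ell_h/A\le\ell\le\phi(m)$, where $\phi$ is nondecreasing, grows at most exponentially, and tends to $0$ at $-\infty$. For all sufficiently small $\eta$, every $W$ with $\mathcal R_\ell(W)\le2\inf\mathcal R_\ell$ has zero-one risk at least $\mathrm{OPT}^{1/2^{k-3}}$.*

Part 2 applies to minimizers of $\mathcal R_h$ with $A=2$, and to the hinge loss of Weston and Watkins (1999) with $A=2k$. Part 3 applies, after rescaling the scores, to the losses $\varphi(m)$ and $\sum_{i\ne y}\varphi(s_i-s_y)$. Here $\varphi$ can be any convex nondecreasing function of at most exponential growth with $\varphi(0)>0=\inf\varphi$, since its tangent at $0$ gives the required lower bound on $\ell$.

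### 2.1 Proof of Theorems 2.1 and 2.2

Let $r_j:=\|w_j-w_{j-1}\|$. Where three classes meet in Figure 1, a linear classifier must bend the straight boundary by an angle of about $r_j/r_{j+1}$. This costs about $r_j^2/r_{j+1}$ in loss. The risk therefore resembles
$$\frac1{r_1}+\frac{r_1^2}{r_2}+\dots+\frac{r_{n-1}^2}{r_n}+\eta r_n,$$
whose terms balance at $r_j=L^{1-2^j}$. The lemmas below make this precise. Lemmas 2.3, 2.4 and 2.6 are proved in Appendix B. We begin with a reference solution.

**Lemma 2.3.** *If $L\le\Lambda\le1/2$, there is $\overline W$ with $\mathcal R_{\log}(\overline W)\le C\Lambda$ and $\|\overline W\|\le\Lambda^{1-2^n}$.*

Next we bound the cost of the noise and of each junction from below.

**Lemma 2.4.** *Every $W$ satisfies $\eta r_j\le Cn\mathcal R_h(W)$ for $1\le j\le n$, and*
$$r_j^2\le e^{Cj^2}\,\mathcal R_h(W)\,(r_j+r_{j+1})\qquad\text{for }1\le j<n.$$
*This remains true if $\gamma$ is replaced by any density that is at least $\gamma$ on $\{|f_1|>1/2\}$.*

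When these inequalities are chained, the square roots keep the constants from accumulating.

**Lemma 2.5.** *In the setting of Lemma 2.4, for every $\Lambda\in(0,1]$,*
$$\max\{\Lambda^2r_1,\Lambda^4r_2\}\le C\left(\mathcal R_h(W)+\Lambda^{2^n}r_n/n\right).$$
*In particular, $\max\{L^2r_1,L^4r_2\}\le C\mathcal R_h(W)$.*

*Proof.* Let $E$ be the sum in parentheses, and let $t_j:=\Lambda^{2^j}r_j/E$. Then $t_n\le n$, and Lemma 2.4 gives $t_j^2\le e^{Cj^2}(t_j+t_{j+1})$. Whichever of $t_j,t_{j+1}$ is larger, we get
$$(\ln t_j)_+\le Cj^2+\tfrac12(\ln t_{j+1})_+.$$
Thus $(\ln t_j)_+\le C\sum_{i\ge j}2^{j-i}i^2$, which is an absolute constant for $j=1,2$. The last claim follows from $L^{2^n}r_n=\eta r_n\le Cn\mathcal R_h(W)$. ∎

Finally, we examine the classes $0$, $1$ and $2$.

**Lemma 2.6.** *On $Q$, every $W$ satisfies the following.*

- *(a) $\mathcal R_h(W)\ge c\min\{1,1/r_1\}$.*
- *(b) $(r_1+r_2)\,\mathcal R_{0-1}(W)\ge cr_1$.*
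- *(c) If $\nabla\mathcal R_{\log}(W)=-\lambda W$ with $\lambda\ge0$, then $(1+\lambda)r_1\ge c$ and $\lambda r_2\le2$.*

*Proof of Theorem 2.1 and Theorem 2.2(1).* The logistic risk depends only on the differences $w_j-w_{j-1}$, and it is coercive in them by Lemma 2.4. Hence minimizers exist. Let $W$ minimize the objective with penalty $\lambda\ge0$, and set
$$\Lambda:=\max\{L,\lambda^{1/(2^{n+1}-1)}\}.$$

Suppose first that $\Lambda\le1/2$, which covers Theorem 2.1. Comparison with Lemma 2.3 gives $\mathcal R_h(W)\le C\Lambda$ and $\lambda r_n^2\le C\Lambda$. It follows that $\Lambda^{2^n}r_n\le Cn\Lambda$: use Lemma 2.4 if $\Lambda=L$, and the bound on $\lambda r_n^2$ otherwise. Lemma 2.5 now gives $r_2\le C\Lambda^{-3}$.

By Lemma 2.6(a,c), we have $\min\{1,1/r_1\}\le C\Lambda$ and $r_1\ge c$, so $r_1\ge c/\Lambda$. Lemma 2.6(b) yields $\mathcal R_{0-1}(W)\ge c\Lambda^2\ge cL^2$.

Suppose now that $\Lambda>1/2$. Comparison with the zero matrix gives $\mathcal R_h(W)+\lambda r_n^2\le C\ln k$. Either $\eta>2^{-2^n}$ or $\lambda>2^{-2^{n+1}}$, and in both cases $2^{-2^n}r_n\le Cn\ln k$. Lemma 2.5 with parameter $1/2$ gives $r_2\le C\ln k$. By Lemma 2.6(c), $r_2\le C\ln k/(1+\lambda)\le Cr_1\ln k$. Hence the zero-one risk is at least $c/\ln k$.

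A minimizer over a ball minimizes one of the penalized objectives, by Lagrange multipliers. ∎

*Proof of Theorem 2.2(2,3).* If $\mathcal R_h(W)$ is below a small absolute constant, Lemma 2.6(a) gives $r_1\ge c/\mathcal R_h(W)$. Lemmas 2.5 and 2.6(b) then imply
$$\mathcal R_{0-1}(W)\ge c\min\left\{1,\frac{L^4}{\mathcal R_h(W)^2}\right\}.\tag{1}$$
In part 2, Lemma 2.3 gives $\mathcal R_h(W)\le CAL$, and (1) is the claim. In part 3, we check in Appendix B that $\inf\mathcal R_\ell\to0$ as $\eta\to0$. Hence $\mathcal R_h(W)\to0$, and the right side of (1) eventually exceeds $L^4$. ∎

## 3 An $\Omega(\mathrm{OPT}^{1/2^{k-1}})$ lower bound for well-behaved distributions

Lemma 2.5 says that classes $0$ and $1$ behave as if their noise rate were $L^2$. We now apply the binary square-root phenomenon to that pair.

For $\kappa\in(0,1)$, multiply $\gamma$ by $\kappa^6$ on
$$T:=\{|f_1|\le1/2,\ f_1f_2\ge0\},$$
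and normalize to obtain a density $\gamma'$. Let $Q'$ have feature density $\gamma'$ and the same conditional label distribution as $Q$. Again $\mathrm{OPT}=\eta$.

The set $T$ has Gaussian measure less than $1/2$. Hence $\kappa^6\gamma\le\gamma'\le2\kappa^6\gamma$ on $T$, and $\gamma\le\gamma'\le2\gamma$ elsewhere. So $\gamma'$ is well-behaved, with constants depending only on $\kappa$. It is also even, and can be made isotropic by a linear change of variables, which does not affect the next theorem.

**Theorem 3.1.** *For every $A\ge2$ there are $\kappa,c_A>0$ such that the following holds on $Q'$ for all $k\ge3$ and $L\le c_A$. Every $W$ with $\mathcal R_h(W)\le A\inf\mathcal R_{\log}$, and in particular every global minimizer of $\mathcal R_{\log}$, satisfies*
$$\mathcal R_{0-1}(W)\ge c_A\cdot\mathrm{OPT}^{1/2^{k-1}}.$$

### 3.1 Proof of Theorem 3.1

Moving the boundary between classes $0$ and $1$ into $T$ reduces the risk by a factor of order $\kappa$. The calculation is in Appendix B.

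**Lemma 3.2.** *On $Q'$, if $L$ is below a threshold depending only on $\kappa$, then $\inf\mathcal R_{\log}\le C\kappa L$.*

Thus $\mathcal R_h(W)\le CA\kappa L$, and Lemma 2.5 gives $r_1\le CA\kappa/L$. These constants $C$ do not depend on $\kappa$. We take $\kappa$ to be a small multiple of $1/A$, so that $r_1\le1/(4L)$.

Use the coordinates $(a,b,t)=(f_2,f_1,x_3)$, which have Jacobian of absolute value $1$. For $(a,t)\in[-1,0)\times[1,2]$ and $|b|\le1$, the clean label is $1$ if $b>0$, and $0$ otherwise. Write $s_1-s_0=\beta b+\tau(a,t)$, where $|\beta|\le r_1$. Each pair $(a,t)$ falls into one of two cases.

1. If $\tau\le1/2$, the clean hinge loss is at least $1/4$ for all $b\in(0,L)$. These points lie outside $T$.
2. If $\tau>1/2$, then $s_1>s_0$ for all $b\in(-L,0)$. These points are misclassified.

If the first case covered half of the square, we would have $\mathcal R_h(W)\ge cL$, which is impossible for small $\kappa$. Hence the second case covers half of it, and $\mathcal R_{0-1}(W)\ge c\kappa^6L$. ∎

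## 4 Matching upper bounds for logistic loss

We now allow arbitrary labels and any dimension. A minimizer need not exist, so we work with approximate stationary points. Since $\mathcal R_{\log}$ is $C$-smooth and $\mathcal R_{\log}(0)=\ln k$, gradient descent on it reaches gradient norm $\epsilon$ in $O(\ln k/\epsilon^2)$ steps.

**Theorem 4.1.** *Let $k\ge3$. Suppose $\|\nabla\mathcal R_{\log}(W)\|\le\epsilon$ and $\delta:=\mathrm{OPT}+\epsilon\in(0,1/e]$. Let $H:=\ln(1/\delta)$.*

1. *If $P_x$ is well-behaved, then $\mathcal R_{0-1}(W)\le Ck^4H\cdot\delta^{1/2^{k-1}}$.*
2. *If $P_x$ is isotropic and log-concave, then $\mathcal R_{0-1}(W)\le C(kH)^C\cdot\delta^{1/2^{k-2}}$.*

### 4.1 Proof of Theorem 4.1(1)

For a unit vector $v$ and a random variable $\phi\in[0,1]$,
$$\Pr(|\langle v,x\rangle|\le t)\le Ct,\qquad \mathbb E[\phi|\langle v,x\rangle|]\le CH\,\mathbb E\phi+\delta.\tag{2}$$
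The first bound holds because a centered strip of half-width $t$ meets each centered circle in arcs of total length at most $2\pi t$. The second follows by truncating at $CH$. In the isotropic log-concave case, (2) holds by Lemma A.1.

Fix reference weights $\bar u_0,\dots,\bar u_n$ with zero-one risk less than $2\delta$. Since ties count as mistakes, we may perturb them to be distinct. The cones
$$K_i:=\{x:\langle\bar u_i-\bar u_j,x\rangle\ge0\text{ for all }j\}$$
then partition $\mathbb R^d$ up to null sets. Since $\nabla_{w_i}\mathcal R_{\log}=\mathbb E[(p_i-\mathbf 1_{y=i})x]$, (2) gives
$$\big\|\mathbb E[(p_i-\mathbf 1_{K_i})x]\big\|\le CH\delta\qquad\text{for all }i.\tag{3}$$

For a set $S$ of labels, let $\operatorname{diam}S$ be the diameter of $\{\bar u_i:i\in S\}$. If $|S|\ge2$, we can split $S$ into two parts whose weights are at distance at least $\operatorname{diam}S/k$: project onto a diameter and cut at the largest gap. Splitting recursively gives a binary tree with $k$ leaves and depth at most $k-1$. Define
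$$\operatorname{leak}(S):=\mathbb E\Big|\sum_{i\in S}(p_i-\mathbf 1_{K_i})\Big|.$$
This equals the sum of $\mathbb E[\mathbf 1_{K_i}p_j]$ over ordered pairs with exactly one index in $S$.

**Lemma 4.2.** *Every node $S$ at depth $l$ satisfies $\operatorname{leak}(S)\le Ck^3H\delta^{1/2^l}$ and*
$$\sum_{i,j\in S}\mathbb E\big[\mathbf 1_{K_i}p_j|\langle\bar u_i-\bar u_j,x\rangle|\big]\le CH\big(k\delta+\operatorname{leak}(S)\big)\operatorname{diam}S.\tag{4}$$

*Proof.* For (4), assume $|S|\ge2$ and fix $i_0\in S$. Let $v_i:=(\bar u_i-\bar u_{i_0})/\operatorname{diam}S$ for $i\in S$, and $v_i:=0$ otherwise. By (3),
$$\sum_{i,j}\mathbb E[\mathbf 1_{K_i}p_j\langle v_i-v_j,x\rangle]=\sum_i\mathbb E[(\mathbf 1_{K_i}-p_i)\langle v_i,x\rangle]\le CkH\delta.$$
For $i,j\in S$ the integrands are nonnegative. Group the terms with exactly one index in $S$ by that index. By (2), they total at most $CH\operatorname{leak}(S)+k\delta$ in absolute value. This proves (4).

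Let $B:=C_1k^3H$. We prove $\operatorname{leak}(S)\le B\delta^{1/2^l}$ by induction on $l$. The root has leak $0$. Let $F$ be the sum of $\mathbb E[\mathbf 1_{K_i}p_j]$ over pairs in different children of $S$. Split each term according to whether $|\langle\bar u_i-\bar u_j,x\rangle|\le t\|\bar u_i-\bar u_j\|$. By (2) and (4),
$$F\le Ck^2t+CkHB\delta^{1/2^l}/t.$$
Each child has leak at most $\operatorname{leak}(S)+F\le\sqrt{\operatorname{leak}(S)}+F$. For the best $t$, this is at most $C\sqrt{k^3HB}\,\delta^{1/2^{l+1}}$. A large enough $C_1$ closes the induction. ∎

At a point of $K_i$ where $s_i$ is not the unique largest score, we have $p_i\le1/2$. Therefore
$$\mathcal R_{0-1}(W)\le2\delta+2\sum_i\operatorname{leak}(\{i\}),\tag{5}$$
and part 1 follows from Lemma 4.2. ∎

### 4.2 Proof of Theorem 4.1(2)

We must save the last square root. The tool is the following binary statement, proved in Appendix C.

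**Lemma 4.3.** *Let $\nu$ have a log-concave density. Let $u\ne0$ and $z$ be linear forms with $\mathbb E_\nu u=0$. Suppose $\xi>0$ and*
$$|\mathbb E_\nu[(\sigma(z)-\mathbf 1_{u>0})f]|\le\xi\|f\|_\nu$$
*for every linear form $f$. Then $\nu(uz\le0)\le C\xi\ln^2(e+1/\xi)$.*

The difficulty in applying it is that the union of two classes can be nonconvex, thin and unbalanced.

Let $\mu:=\delta^{1/2^{k-2}}$, so that $\delta\le\mu^2$. Write $X\lesssim Y$ for $X\le C(kH)^CY$. If all leaves have depth at most $k-2$, then (5) suffices. Otherwise exactly two leaves have depth $k-1$, and they are siblings. Rename them $0$ and $1$, and scale the reference weights so that $\|\bar u_1-\bar u_0\|=1$. Define
$$u:=\langle\bar u_1-\bar u_0,x\rangle,\qquad z:=s_1-s_0,\qquad K:=K_0\cup K_1,\qquad \Delta:=\min_{i\le1,\ l\ge2}\|\bar u_l-\bar u_i\|,$$
$$\chi:=\mathbf 1_{K_0}p_1+\mathbf 1_{K_1}p_0,\qquad \omega:=|p_0+p_1-\mathbf 1_K|.$$
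Lemma 4.2 gives
$$\mathbb E\omega\lesssim\mu,\qquad\mathbb E[\chi|u|]\lesssim\mu^2\Delta.\tag{6}$$
For the second bound, apply (4) at the node that separates the pair attaining $\Delta$. This node contains $0$ and $1$, has depth at most $k-3$, and has diameter at most $k\Delta$.

As in (5), disagreements with the reference classifier outside $K$ have probability $\lesssim\mu$. A disagreement inside $K$ either lies in $D:=K\cap\{uz\le0\}$ or has $\omega\ge1/3$. It remains to show $\Pr(D)\lesssim\mu$. Since $p_1=(p_0+p_1)\sigma(z)$, checking $K_0$, $K_1$ and $K^c$ separately gives
$$\tfrac12\mathbf 1_D-\omega\le|p_1-\mathbf 1_{K_1}|\le\chi+\omega\qquad\text{almost surely}.\tag{7}$$
In particular, we are done whenever $\mathbb E\chi\lesssim\mu$.

**Step 1: each class resembles its prediction.** For $i\in\{0,1\}$, let $q_i:=\Pr(K_i)$ and $\pi_i:=\mathbb Ep_i$. Let $M\ge1$ be a polynomial in $kH$, chosen below. If $\pi_i<M\mu$ for some $i$, then Lemma A.3, (2) and (3) give
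$$q_i\le Ck\|\mathbb E[\mathbf 1_{K_i}x]\|\lesssim\mu,$$
and so $\mathbb E\chi\le\pi_i+q_i\lesssim\mu$. We may therefore assume $\pi_0,\pi_1\ge M\mu$.

The function $p_i$ is log-concave, so $\nu_i':=p_iP_x/\pi_i$ is log-concave. Let $N_i:=\|u\|_{\nu_i'}$. Lemma A.2 gives $\pi_iN_i\ge\mathbb E[p_i|u|]\ge c\pi_i^2$, so $N_i\ge c\mu$. The function $(\mathbf 1_{K_i}-p_i)u$ has constant sign on $K$. By (3), (6) and Lemma A.2 for $\nu_i'$,
$$\mathbb E\big[|\mathbf 1_{K_i}-p_i||u|\big]\le CH\delta+2\mathbb E[\mathbf 1_{K^c}p_i|u|]\lesssim\mu N_i.\tag{8}$$

The hidden factor in (8) does not depend on $M$, whereas $\mathbb E[p_i|u|]\ge cM\mu N_i$. Choose $M$ so that the left side of (8) is at most $\theta\,\mathbb E[p_i|u|]$ for a small absolute constant $\theta$. It is then also at most $2\theta\,\mathbb E[\mathbf 1_{K_i}|u|]$, and $q_i>0$.

Apply the lower bound of Lemma A.2 to $\nu_i'$ with $\phi=\mathbf 1_{K_i^c}$, and to $\nu_i:=P_x(\cdot\mid K_i)$ with $\phi=1-p_i$. In both cases $\phi$ has mean at most $C\sqrt\theta\le1/2$. Thus
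$$\mathbb E[\mathbf 1_{K_i}p_i]\ge\tfrac12\max\{q_i,\pi_i\}.$$
It follows that $q_i\ge\mu/2$. By the last part of Lemma A.2, the norms $\|\cdot\|_{\nu_i}$ and $\|\cdot\|_{\nu_i'}$ on linear forms agree up to absolute constants.

**Step 2: passing to a convex set.** For $i\in\{0,1\}$, let
$$J_i:=\{x:\langle\bar u_i-\bar u_l,x\rangle\ge0\text{ for all }l\ge2\}.$$
This set is convex, and $K_i\subseteq J_i\subseteq K$. At each point of $K\setminus J_i$, some $l\ge2$ satisfies $0<\langle\bar u_l-\bar u_i,x\rangle\le|u|$. Hence, by (2),
$$\Pr(x\in K\setminus J_i,\ |u|\le t\Delta)\le Ckt.\tag{9}$$
Taking $t=\mu$ and using (6) gives $\mathbb E[\chi\mathbf 1_{J_i^c}]\lesssim\mu$.

Let $j:=1-i$, and suppose $\Pr(K_j\cap J_i)<q_j/2$. By (9) with $t=cq_j/k$, at least a quarter of $K_j$ has $|u|\ge c\Delta q_j/k$. So $\|u\|_{\nu_j}\ge c\Delta q_j/k$, and Lemma A.2 gives
$$\mathbb E[\chi|u|]\ge\mathbb E[\mathbf 1_{K_j}p_i|u|]\ge\frac{c\Delta}{k}\big(\mathbb E[\mathbf 1_{K_j}p_i]\big)^2.$$
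By (6), $\mathbb E[\mathbf 1_{K_j}p_i]\lesssim\mu$. If this happens for both $i$, then $\mathbb E\chi\lesssim\mu$ and we are done. Otherwise there is a convex set $J\subseteq K$ with
$$\Pr(J\cap K_0)\ge q_0/2,\qquad\Pr(J\cap K_1)\ge q_1/2,\qquad\mathbb E[\chi\mathbf 1_{J^c}]\lesssim\mu.$$

**Step 3: centering.** These properties are symmetric in the two labels, so assume $\mathbb E[\mathbf 1_Ju]\le0$. Choose $t\in(0,\infty]$ so that $J':=J\cap\{u\ge-t\}$ satisfies $\mathbb E[\mathbf 1_{J'}u]=0$. Let $\nu:=P_x(\cdot\mid J')$, which is log-concave.

By Lemma A.1(i), $q_1/2\le\Pr(J')\le eq_1$. Thus $\nu$ and $\nu_1$ share mass at least $1/(2e)$, and the norms of $\nu,\nu_1,\nu_1'$ on linear forms agree up to absolute constants. In particular,
$$t\ge\mathbb E_\nu(-u)_+=\tfrac12\mathbb E_\nu|u|\ge cN_1.$$
Using (7) on $J^c$, and (8) with Markov's inequality on $\{u<-t\}$, we get
$$\mathbb E\big[|p_1-\mathbf 1_{K_1}|\mathbf 1_{(J')^c}\big]\lesssim\mu.\tag{10}$$

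For a linear form $f$, (3) implies
$$\big|\mathbb E[\mathbf 1_{J'}(\sigma(z)-\mathbf 1_{u>0})f]\big|\le CH\delta\|f\|_{P_x}+\mathbb E[\mathbf 1_{J'}\omega|f|]+\mathbb E\big[\mathbf 1_{(J')^c}|p_1-\mathbf 1_{K_1}||f|\big].$$
Lemma A.2 shows that each of the three terms is $\lesssim\mu\|f\|_\nu$.

1. For the first, $\delta\le\mu^2$ and $\|f\|_\nu\ge c\Pr(J')\|f\|_{P_x}\ge c\mu\|f\|_{P_x}$.
2. For the second, apply the upper bound under $\nu$, together with (6).
3. For the third, apply the upper bound under $\nu_1$ on $K_1$ and under $\nu_1'$ off $K_1$, together with (10).

Lemma 4.3 therefore applies with some $\xi$ satisfying $\mu\le\xi\lesssim\mu/\Pr(J')$. It gives $\Pr(D\cap J')\lesssim\mu$. Finally, (6), (7) and (10) give $\Pr(D\setminus J')\lesssim\mu$. ∎

## 5 Open problems

Theorem 2.2(3) is one square root weaker than Theorem 2.1. Does the $\mathrm{OPT}^{1/2^{k-2}}$ lower bound hold for every convex loss in that family?

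For two classes, Ji et al. (2022) repair logistic regression with one warm-started perceptron phase. The perceptron loss has no margin, so it is outside the scope of Theorem 2.2. Can a number of convex phases independent of $k$ repair the multiclass solution?

## References

S. Ben-David, D. Loker, N. Srebro and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 2001.

C. K. Chow. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.

K. Crammer and Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR*, 2001.

I. Diakonikolas, G. Iakovidis, D. M. Kane and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525, 2025.

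I. Diakonikolas, G. Iakovidis and M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.

I. Diakonikolas, D. M. Kane and A. Stewart. Learning geometric concepts with nasty noise. *STOC*, 2018.

I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. *NeurIPS*, 2020.

S. Frei, Y. Cao and Q. Gu. Agnostic learning of halfspaces with gradient descent via soft margins. *ICML*, 2021.

Z. Ji, K. Ahn, P. Awasthi, S. Kale and S. Karp. Agnostic learnability of halfspaces via logistic loss. *ICML*, 2022.

P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 2010.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 2000.

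J. Weston and C. Watkins. Support vector machines for multi-class pattern recognition. *ESANN*, 1999.

## A Technical lemmas

Log-concavity is preserved by linear images, by restriction to convex sets, and by multiplication by log-concave functions. The following facts are from Lovász and Vempala (2007, Section 5), except for the small-ball bound, which is the degree-one case of Carbery and Wright (2001, Theorem 8).

**Lemma A.1.**

- *(i) A log-concave real random variable with variance $s^2$ has density at most $1/s$. Each side of its mean has probability at least $1/e$.*
- *(ii) If $\nu$ has a log-concave density and $f\ne0$ is a linear form, then $\nu(|f|\le t\|f\|_\nu)\le Ct$ and $\nu(|f|\ge t\|f\|_\nu)\le Ce^{-ct}$.*
- *(iii) An isotropic log-concave density $\rho$ on $\mathbb R^d$ satisfies $\rho(x)\ge e^{-Cd}\max\{1,\sup\rho\}$ for $\|x\|\le1/9$.*

**Lemma A.2.** *Let $\nu$ have a log-concave density, let $f$ be a linear form, and let $0\le\phi\le1$. For $\delta\in(0,1/e]$ and $H=\ln(1/\delta)$,*
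$$c(\mathbb E_\nu\phi)^2\|f\|_\nu\le\mathbb E_\nu[\phi|f|]\le(CH\,\mathbb E_\nu\phi+\delta)\|f\|_\nu.$$
*If two such measures $\nu,\nu'$ dominate a common measure of mass $\theta$, then $\|f\|_\nu\le C\theta^{-2}\|f\|_{\nu'}$.*

*Proof.* By Lemma A.1(ii), $\mathbb E_\nu[\phi|f|]\ge t\|f\|_\nu(\mathbb E_\nu\phi-Ct)$. Taking $t=\mathbb E_\nu\phi/(2C)$ gives the lower bound. The upper bound follows by truncating at $CH\|f\|_\nu$. Finally, the integral of $|f|$ against the common measure is at least $c\theta^2\|f\|_\nu$ and at most $\|f\|_{\nu'}$. ∎

**Lemma A.3.** *Let $P_x$ be isotropic and log-concave. Let $K$ be an intersection of between $1$ and $k$ homogeneous halfspaces. Then $\Pr(K)\le Ck\|\mathbb E[\mathbf 1_Kx]\|$.*

*Proof.* Assume $\Pr(K)>0$. By projecting onto the span of the normals, we may assume $d\le k$. Let $\rho$ be the density, let $f\ge0$ be one of the constraints, and let $\bar x:=\mathbb E[x\mid K]\in K$. Then $f(\bar x)>0$. Define
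$$v:=\frac{\bar x}{9\|\bar x\|},\qquad\theta:=\frac1{d+1},\qquad\Phi(x):=(1-\theta)x+\theta v.$$
The map $\Phi$ sends $K$ into $K$ and has Jacobian at least $1/e$. By Lemma A.1(iii),
$$\rho(\Phi(x))\ge\rho(x)^{1-\theta}\rho(v)^\theta\ge c\rho(x).$$
Hence $\Pr(\Phi(K))\ge c\Pr(K)$. Since $f\ge\theta f(v)$ on $\Phi(K)$, we get $f(\bar x)\ge c\theta f(v)$. This says that $\|\bar x\|\ge c\theta/9$. ∎

**Lemma A.4.** *Let $\zeta$ have a log-concave density $\rho\le B$, with each sign having probability at least $1/4$. Then for $\lambda>0$,*
$$\big|\mathbb E[\operatorname{sign}(\zeta)\sigma(-\lambda|\zeta|)]\big|\le16B^2/\lambda^2.$$

*Proof.* If $|t|\le1/(8B)$, each side of $t$ has mass at least $1/8$. If $\ln\rho$ has slope of absolute value $s>0$ at $t$, concavity bounds the mass on one side by $B/s$. Hence $s\le8B$, and $\rho$ is $8B^2$-Lipschitz on this interval. For larger $|t|$ we have $B\le8B^2|t|$. So $|\rho(t)-\rho(-t)|\le16B^2t$ for all $t>0$. Now integrate against $\sigma(-\lambda t)\le e^{-\lambda t}$. ∎

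## B Omitted proofs from Sections 2 and 3

### B.1 Junction estimates

For $1\le j<n$, use the coordinates $(a,b,t)=(f_{j+1},f_j,x_3)$ and the box
$$B_j:=[-1,1]^2\times[1,2].$$
This change of variables preserves volume. On $B_j$ we have $\|x\|\le Cj$, so $\gamma\ge e^{-Cj^2}$. Moreover, $f_i<0$ for $i>j+1$, and $f_{j-1}=a+2t>0$ if $j\ge2$. Therefore, on $B_j$,
$$y^*=\begin{cases}j+1&\text{if }a>0,\\ j&\text{if }a<0<b,\\ j-1&\text{if }a<0\text{ and }b<0.\end{cases}$$

Let $g_i:=s_i-s_{i-1}$. In this subsection, $\|g\|$ is the norm of the coefficient vector of $g$ in the coordinates $(a,b,t)$. Thus $\|g_i\|$ and $r_i$ agree up to a factor $Cj$.

**Lemma B.1.** *Let $I$ be one of the rectangles $[\frac12,1]\times[1,2]$, $[-1,-\frac12]\times[1,2]$ and $[-1,0]\times[1,2]$. Let $g(\xi,v)=\beta\xi+\tau(v)$ be a nonzero linear form on $\mathbb R\times\mathbb R^2$. Let $D$ be the subset of $[-1,1]\times I$ where $\xi g<0$. Then*
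$$\operatorname{vol}(D)\ge\frac{c\|\tau\|}{\|g\|},\qquad\int_D|g|\ge\frac{c\|\tau\|^2}{\|g\|}.$$

*Proof.* Fix $v\in I$, and note that $|\tau(v)|\le3\|g\|$. Take $\xi$ of sign opposite to $\tau(v)$, with $|\xi|\le|\tau(v)|/(3\|g\|)$. Then $(\xi,v)\in D$ and $|g|\ge2|\tau(v)|/3$. Integrate, using $\int_I|\tau|\ge c\|\tau\|$ and $\int_I\tau^2\ge c\|\tau\|^2$. ∎

We apply this lemma to three faces:

- (F1) $g=g_{j+1}$ and $\xi=a$, on $b\ge1/2$;
- (F2) $g=g_{j+1}+g_j$ and $\xi=a$, on $b\le-1/2$;
- (F3) $g=g_j$ and $\xi=b$, on $a\le0$.

In each case, a wrong label beats $y^*$ by $|g|$ on $D$. If $g=0$, the bounds on its coefficients below hold trivially. Let $S:=\|g_j\|+\|g_{j+1}\|$.

*Proof of Lemma 2.4.* Every label has conditional probability at least $\eta/n$. Also $\ell_h(s,j)+\ell_h(s,j-1)\ge|g_j|$ and $\mathbb E|g_j|\ge cr_j$. This proves the first claim.

Let $E$ be the Lebesgue integral of $\ell_h(s,y^*)$ over $B_j\cap\{|b|>1/2\}$. This set lies in $\{|f_1|>1/2\}$: for $j=1$ we have $f_1=b$, and for $j\ge2$ we have $f_1\ge1$ on $B_j$. Hence $E\le e^{Cj^2}\mathcal R_h(W)$.

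Write $g_j=\beta b+\tau(a,t)$. By (F1) and (F2), the $b$-coefficients of $g_{j+1}$ and $g_{j+1}+g_j$ have squares at most $CES$. Therefore $\beta^2\le CES$.

For $a<0$ and $b\in(1/2,1]$, the losses at the two points $(a,\pm b,t)$ sum to at least
$$(-\beta b-\tau)_++(-\beta b+\tau)_+\ge|\tau|-|\beta|.$$
Integration gives $\|g_j\|\le C\max\{E,|\beta|\}$. In either case $\|g_j\|^2\le CES$. Returning to the original coordinates proves the lemma. ∎

*Proof of Lemma 2.6.* Take $j=1$, and write $g_1=\beta b+\tau(a,t)$, where $|\beta|\le r_1$.

(a) For $a<0<b$, the hinge losses at $(a,\pm b,t)$ sum to at least $2-2\beta b$. This is at least $1$ for $b\le\min\{1,1/(2r_1)\}$. Integrating proves the claim.

(b) Let $E$ be the probability that some label strictly beats $y^*$, so that $\mathcal R_{0-1}(W)\ge E/2$. By (F1) and (F2), the $b$- and $t$-coefficients of $g_2$ and $g_2+g_1$ are at most $CES$ in absolute value. By (F3), so is the $a$-coefficient of $g_1$. Thus $\|g_1\|\le CES$.

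(c) Stationarity gives
$$\lambda(w_i-w_{i-1})=\mathbb E[(\mathbf 1_{y=i}-\mathbf 1_{y=i-1})x]-\mathbb E[(p_i-p_{i-1})x].$$
Both expectations have norm at most $1$, so $\lambda r_2\le2$. For $i=1$, the second has norm at most $r_1$, because $|p_1-p_0|\le|g_1|$. The first has norm at least $c$, because
$$\mathbb E[(\mathbf 1_{y=1}-\mathbf 1_{y=0})f_1]=(1-\eta-\eta/n)\,\mathbb E[|f_1|\mathbf 1_{y^*\le1}]\ge c.$$
Hence $(1+\lambda)r_1\ge c$. ∎

### B.2 Reference solutions

We first make a calculation that is valid for any feature density at most $2\gamma$. Let $\kappa\in(0,1]$ and $L\le\Lambda\le\kappa/2$, and put
$$\bar r_j:=\kappa2^{-j}\Lambda^{1-2^j}\quad(j\ge1),\qquad\bar r_0:=0.$$
Then $\bar r_1\ge1$ and $\bar r_j\ge2\bar r_{j-1}$. Let $\hat f_j$ be $f_j$ scaled to have a unit coefficient vector. Take $s_0=0$ and $s_j=\bar r_j\hat f_j$ for $j\ge2$. Let $s_1$ be any linear form whose coefficient vector has norm at most $\bar r_1$. Call these weights $\overline W$.

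We have $\ell_{\log}(s,y^*)\le\sum_{i\ne y^*}\psi(s_i-s_{y^*})$. For $j\ge2$, the score $s_j$ is positive if $j=y^*$ and nonpositive if $j>y^*$. Hence, almost everywhere,
$$\ell_{\log}(s,y^*)\le\mathbf 1_{f_2\le0}\,\psi(-\operatorname{sign}(f_1)s_1)+\sum_{j=2}^n\sum_{i<j}\psi(|s_i|-|s_j|).$$

For $i<j$, write $s_i=\theta s_j+\zeta$, where $\zeta$ is independent of $s_j$ under $\gamma$. Then $|\theta|\le1/2$ and $\mathbb E_\gamma\zeta^2\le\bar r_i^2$. Consequently,
$$\mathbb E\psi(|s_i|-|s_j|)\le\frac C{\bar r_j}\mathbb E_\gamma\int_0^\infty\psi(|\zeta|-t)\,dt\le\frac{C(1+\bar r_i^2)}{\bar r_j}.$$
The sum over $i<j$ is at most $C\bar r_{j-1}^2/\bar r_j=C\kappa\Lambda2^{2-j}$. The noisy labels contribute at most
$$\eta\Big(\ln k+2\sum_j\mathbb E|s_j|\Big)\le C\eta\bar r_n\le C\kappa\Lambda.$$
Therefore
$$\mathcal R_{\log}(\overline W)\le C\kappa\Lambda+\mathbb E\big[\mathbf 1_{f_2\le0}\,\psi(-\operatorname{sign}(f_1)s_1)\big].\tag{11}$$

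*Proof of Lemma 2.3.* Take $\kappa=1$ and $s_1=\bar r_1\hat f_1$. The last term of (11) is at most $C/\bar r_1\le C\Lambda$. Moreover, $\|\overline W\|\le2\bar r_n\le\Lambda^{1-2^n}$. ∎

*Proof of Lemma 3.2.* Take $\Lambda=L$, $r:=\kappa/(4L)$ and $s_1:=rf_1-\kappa^{-2}f_2$. For small $L$, this form has norm at most $2r=\bar r_1$. Under $\gamma$, the joint density of $(f_1,f_2)$ is bounded, and so is the conditional density of $f_1$ given $f_2$. We split the last term of (11) into three parts.

1. On $f_1>0$, the integrand is at most $e^{-rf_1-\kappa^{-2}|f_2|}$. This part contributes at most $C\kappa^2/r$.
2. On $-1/2\le f_1\le0$, the integrand is $\psi(\kappa^{-2}|f_2|-r|f_1|)$ and the density is at most $2\kappa^6\gamma$. This part contributes at most $C\kappa^6\kappa^{-4}/r$.
3. On $f_1<-1/2$, the contribution is at most $2e^{-r/2}\,\mathbb E_\gamma e^{\kappa^{-2}|f_2|}$.

Each part is at most $C\kappa L$ once $L$ is small in terms of $\kappa$. ∎

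*The limit used in Theorem 2.2(3).* Take $s_0=0$ and $s_j=R_jf_j$ with $R_j>0$. The sign argument above gives
$$\ell(s,y^*)\le\sum_{j=1}^n\sum_{i<j}\phi(|s_i|-|s_j|).$$
Choose $R_1,R_2,\dots,R_n$ in that order. By dominated convergence, each choice can make the expectation of the $j$th inner sum arbitrarily small. For the resulting fixed weights, the loss of every label is integrable, so the contribution of the noise tends to $0$ with $\eta$. Hence $\inf\mathcal R_\ell\to0$. ∎

## C Omitted proofs from Section 4

*Proof of Lemma 4.3.* Norms and expectations are under $\nu$ unless marked otherwise. We may assume that $\|u\|=1$ and that $\xi$ is below a small absolute constant.

Taking $f=u$ gives $\mathbb E[|\sigma(z)-\mathbf 1_{u>0}||u|]\le\xi$. By Lemma A.2, $\mathbb E|\sigma(z)-\mathbf 1_{u>0}|\le C\sqrt\xi$. Hence
$$\nu(uz\le0)\le C\sqrt\xi,\qquad\mathbb E\sigma(-|z|)\le C\sqrt\xi.\tag{12}$$
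By Lemma A.1(i), each sign of $z$ then has probability at least $1/3$.

Write $z=\lambda u+v$ with $\mathbb E[uv]=0$. If $v=0$, then (12) forces $\lambda>0$ and we are done. Otherwise let $\tilde v$ be $v$ standardized to mean $0$ and variance $1$. The pair $(u,\tilde v)$ is isotropic and log-concave. By Lemma A.1(iii), its density is at least $c$ on the rectangle
$$I:=\{|u|\le1/20,\ \pm\tilde v\in[1/40,1/20]\},$$
where we choose the sign to agree with that of $\mathbb Ev$. On $I$ we have $\|v\|/40\le|v|\le2\|v\|$.

If $\lambda\le0$, then $uz<0$ on half of $I$, which contradicts (12). So $\lambda>0$, and we write $z=\lambda\zeta$ with $\zeta=u+\tau$ and $\tau=v/\lambda$.

The event $D:=\{uz<0\}$ says that $u$ lies strictly between $0$ and $-\tau$. Integrating over $I$ gives $\nu(D)\ge c\min\{1,\|\tau\|\}$. By (12), $\|\tau\|\le C\sqrt\xi$, so $|\tau|\le1/40$ on $I$. Integrating over $I$ again gives
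$$\mathbb E[\mathbf 1_D|\tau|]\ge c\|\tau\|^2,\qquad\mathbb E\sigma(-|z|)\ge c\min\{1,1/\lambda\}.$$
The second inequality and (12) imply $\lambda^{-2}\le C\xi$.

Let $G:=\operatorname{sign}(\zeta)\sigma(-\lambda|\zeta|)$. Almost surely, $\sigma(z)=\mathbf 1_{z>0}-G$ and $(\mathbf 1_{z>0}-\mathbf 1_{u>0})\tau=\mathbf 1_D|\tau|$. Taking $f=\tau$ in the hypothesis therefore gives
$$c\|\tau\|^2\le\xi\|\tau\|+|\mathbb E[G\tau]|.\tag{13}$$

To bound the last term, let $M:=C\|\tau\|\ln(1/\xi)$. For a large enough constant, Lemma A.1(ii) gives
$$\nu(|\tau|>M)\le\xi,\qquad\mathbb E(|\tau|-M)_+\le\xi\|\tau\|,\qquad M\ge100\|\tau\|.$$
Define the log-concave probability measure $\nu':=(1+\tau/M)_+\,\nu/Z$. Its normalizer satisfies $|Z-1|\le1/100$, and its total variation distance from $\nu$ is at most $3/100$.

Under $\nu$, the variable $\zeta$ has variance at least $1$, and hence density at most $1$. Under $\nu'$, it therefore gives each interval of length $1/4$ probability at most $1/2$. So its variance under $\nu'$ is at least $c$, and its density is at most $C$. Under both measures, each sign of $\zeta$ has probability at least $1/4$. Lemma A.4 yields
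$$|\mathbb E_\nu G|+|\mathbb E_{\nu'}G|\le C\lambda^{-2}\le C\xi.$$

The functions $\tau$ and $M((1+\tau/M)_+-1)$ differ by at most $(|\tau|-M)_+$. Hence
$$|\mathbb E[G\tau]|\le M\,|Z\,\mathbb E_{\nu'}G-\mathbb E_\nu G|+\xi\|\tau\|\le C\xi\ln(1/\xi)\|\tau\|.$$
Now (13) gives $\|\tau\|\le C\xi\ln(1/\xi)$. Finally,
$$\nu(uz\le0)=\nu(D)\le\nu(|u|\le M)+\nu(|\tau|>M)\le2M+\xi\le C\xi\ln^2(1/\xi).\qquad∎$$
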